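\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Claim,sibling=thm]{clm}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Ht}{\mathcal H_t}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Robust and Interpretable Risk Scores through Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A margin assumption lets one classifier be small, accurate and robust at once. Moshkovitz, Yang and Chaudhuri proved this for bounded data that is linearly separable with margin $\gamma$: one can efficiently find a risk score with $O(\gamma^{-2}\log(1/\epsilon))$ conditions that classifies a $1-\epsilon$ fraction of the examples correctly under every $\ell_\infty$-perturbation of size $\gamma/2$. Their proof combines a weak-learning theorem, Boost-by-Majority, monotonicity, and a reduction to shifted data. We give a proof in two short steps. A random condition is correct on the whole ball around an example with probability bounded away from $1/2$. Hence a majority of independent random conditions is correct on that ball with high probability. The argument covers every radius below $\gamma$, and its error bound is optimal for every odd number of conditions. It also gives short proofs of the original weak-learning theorem and of the guarantee for the original algorithm.
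\end{abstract}

\section{Introduction}
A person who relies on a classifier should be able to read it, and should know that a small error in the input will not flip its answer. Risk scores meet the first demand: they check a few conditions of the form ``$x_i\ge\theta$'' and count how many hold. \citet{myc} showed that under linear separability they can meet the second as well. This paper gives a simpler proof of their result.

The examples are points $x\in[-1,1]^d$ with labels $y\in\{-1,+1\}$, and some $w$ with $\|w\|_1=1$ satisfies $y\,w\cdot x\ge\gamma$ on all of them. The main result of \citet[Section~5.3]{myc} is that an efficient algorithm, BBM-RS, then returns a risk score that (i)~has $O(\gamma^{-2}\log(1/\epsilon))$ conditions of weight one, and (ii)~for a $1-\epsilon$ fraction of the examples, is correct on the entire $\ell_\infty$ ball of radius $\gamma/2$.

Their proof has four stages. The first is a weak-learning theorem: under any distribution on the examples, some condition has accuracy $1/2+\gamma/2-\alpha$, where $\alpha>0$ is arbitrary. It is proved by discretizing the thresholds and estimating the density of a weighted bipartite graph. The second stage invokes the Boost-by-Majority (BBM) theorem of \citet{freund}. The third shows that the resulting model is monotone. The fourth shifts every example toward the opposite class, checks that the shifted data is still separable, and turns accuracy on it into robustness on the original data.

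We draw the conditions at random instead. Pick feature $i$ with probability $w_i$, and pick the threshold uniformly. One line of calculation shows that, for each example, this condition is correct \emph{on the whole ball} of radius $r$ with probability at least $1/2+(\gamma-r)/2$. For $T$ independent conditions the number of such successes is binomial, so it exceeds $T/2$ except with probability $e^{-(\gamma-r)^2T/2}$. This is the entire proof. It is also an algorithm, since a linear program finds a suitable $w$.

In summary, the paper contributes the following.

\textbf{A proof without boosting.} Claim~\ref{clm:random} and Theorem~\ref{thm:main} give size, accuracy and robustness together. The proof uses no discretization, reweighting, potential function, monotonicity or shifted distribution. Its only outside fact, needed for the running time alone, is that linear programs can be solved in polynomial time.

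\textbf{The original statements at full strength.} Averaging Claim~\ref{clm:random} gives the weak-learning theorem with $\alpha=0$ (Theorem~\ref{thm:weak}). Fixing the random conditions one at a time gives the guarantee for BBM-RS itself (Theorem~\ref{thm:bbm}), with no appeal to the BBM theorem.

\textbf{Optimal bounds.} The shorter proof loses nothing. It allows every radius $r<\gamma$, and for odd $T$ no decision tree of depth $T$ has a better dimension-free guarantee (Theorem~\ref{thm:lower}).

\section{Related Work}
\textbf{Weak learning from a margin.} For binary features, the weak-learning theorem is the easy direction of the equivalence between margins and weak learnability \citep{sss}. For real features, the idea of putting a random threshold on a random feature appears in \citet{kalai}, who used it to learn monotone functions of linear forms. The vertex weights in the graph of \citet{myc} are a discrete version of the same distribution. Claim~\ref{clm:random} extends this idea from points to balls.

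\textbf{Boosting and sampling.} BBM can be replaced by AdaBoost with a fixed step size, which also returns an unweighted majority \citep[see][Appendix~A.1]{klmy}. Combined with random thresholds, this gives the shortest proof that we can assemble from earlier work along the original lines. It still has all four stages, including the analysis of an adaptive reweighting. The later theory of shallow trees by \citet{bressan} also rests on boosting. Sampling from a convex combination, which we use instead, is Maurey's method \citep{pisier}, familiar in learning theory from \citet{sfbl}. These tools are old. Our contribution is the observation that robustness can be built into a single draw, after which sampling alone proves the theorem.

\textbf{Risk scores and robustness.} \citet{ustun} learn risk scores by integer programming, and \citet{ckz} obtain small integer weights by rounding a linear classifier. \citet{balda} randomly sparsify linear classifiers under $\ell_\infty$ attacks, but their output remains linear in the raw features. \citet{ah} train robust ensembles of stumps and trees. Like them, we certify an ensemble through the worst case of its members.

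\section{Preliminaries}
We keep the three criteria of \citet{myc}.

\textbf{High accuracy.} Let $\mu$ be a distribution on $[-1,1]^d\times\{-1,+1\}$. We identify a finite dataset with the uniform distribution on it. The accuracy of $f:\R^d\to\{-1,+1\}$ is $\Pr_\mu[f(x)=y]$.

\textbf{Robustness.} Let $\B(x,r)$ be the closed $\ell_\infty$ ball of radius $r$ around $x$. We say that $f$ \emph{protects} $(x,y)$ if $f=y$ throughout $\B(x,r)$. The \emph{astuteness} of $f$ at radius $r$ is the probability under $\mu$ that $f$ protects $(x,y)$. It is a lower bound on the accuracy.

\textbf{Interpretability.} The \emph{condition} $h_{i,\theta}$ outputs $+1$ if $x_i\ge\theta$ and $-1$ otherwise, and $\Ht$ is the class of all conditions. Our \emph{risk scores} of size $T$ consist of $T$ conditions of weight one, with repetitions allowed, and a bias of $-T/2$. Such a score $R$ predicts the majority vote of its conditions, with ties broken in any fixed way, so it is a decision tree of depth $T$. Define
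\[
L_\mu(R)=\Pr_{(x,y)\sim\mu}\big[\text{at most $T/2$ of the conditions of $R$ protect }(x,y)\big].
\]
When more than half of the conditions protect an example, they win the vote at every point of its ball. Thus the astuteness of $R$ is at least $1-L_\mu(R)$.

\section{Linear Separability}
For $0<\gamma\le1$, we call $\mu$ \emph{$\gamma$-linearly separable} by $w$ if $\|w\|_1=1$ and $y\,w\cdot x\ge\gamma$ almost surely. Following \citet{myc}, we orient the features so that $w\ge0$, which makes $w$ a distribution on $\{1,\dots,d\}$. (If the signs are unknown, append a negated copy of each feature. This preserves the margin and all $\ell_\infty$ distances.)

Throughout, we fix numbers $r$, $\eta$ and $p$ with
\[
0\le r<\gamma,\qquad 0<\eta\le\frac{\gamma-r}{1-r},\qquad p=\frac{1+\eta}{2}.
\]
The choice $\eta=\gamma-r$ is always allowed, and $r=\eta=\gamma/2$ gives the original result. We write $\beta_T(p)=\Pr[\Bin(T,p)\le T/2]$.

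Sections~\ref{sec:weak} and~\ref{sec:risk} establish the main result, and they do not depend on the later sections. The proofs are collected in Appendix~\ref{apx}.

\subsection{Weak learner}\label{sec:weak}
A \emph{random condition} is $h_{i,\theta}$, where $i\sim w$ and, independently, $\theta$ is uniform on $[-(1-r),1-r]$. It protects $(x,y)$ whenever $y(x_i-\theta)>r$. The probability of this event is at least an affine function of $yx_i$, so averaging over $i$ brings in the margin.

\begin{restatable}{clm}{RandomCondition}\label{clm:random}
If $x\in[-1,1]^d$ and $y\,w\cdot x\ge\gamma$, then a random condition satisfies $y(x_i-\theta)>r$, and so protects $(x,y)$, with probability at least $p$.
\end{restatable}

Averaging over the examples gives Theorem~4 of \citet{myc} without its loss of $\alpha$.

\begin{restatable}[weak learner]{thm}{WeakLearner}\label{thm:weak}
For every $\gamma$-linearly separable $\mu$ there are $i$ and $\theta$ with $\Pr_\mu[y(x_i-\theta)>r]\ge p$. In particular, some $h\in\Ht$ has accuracy at least $\frac12+\frac\gamma2$.
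\end{restatable}

\subsection{Risk score}\label{sec:risk}
Boosting reweights the examples because a weak learner may keep failing on the same ones. Claim~\ref{clm:random} holds for each example separately, so independent repetition is enough. Algorithm~\ref{alg} does just that.

\begin{algorithm}[h]
\caption{Sample-RS (Sampled Risk Score)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\gamma$-linearly separable data $D$; parameters $\gamma,r,\eta$; error $\epsilon\in(0,1)$
\STATE find $w\ge0$ with $\sum_iw_i=1$ and $y\,w\cdot x\ge\gamma$ for all $(x,y)\in D$
\REPEAT
\STATE $R\leftarrow$ the risk score of $T=\lceil2\eta^{-2}\ln(2/\epsilon)\rceil$ independent random conditions
\UNTIL{$L_D(R)\le\epsilon$}
\STATE \textbf{return} $R$
\end{algorithmic}
\end{algorithm}

\begin{restatable}[main theorem]{thm}{MainTheorem}\label{thm:main}
If $\mu$ is $\gamma$-linearly separable by $w$ and $R$ consists of $T\ge1$ independent random conditions, then
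\[
\E\,L_\mu(R)\le\beta_T(p)\le e^{-\eta^2T/2}.
\]
Consequently, after at most two attempts in expectation, Sample-RS returns a risk score of size $\lceil2\eta^{-2}\ln(2/\epsilon)\rceil$ whose astuteness on $D$ at radius $r$ is at least $1-\epsilon$.
\end{restatable}

With $r=\eta=\gamma/2$ the size is $\lceil8\gamma^{-2}\ln(2/\epsilon)\rceil$, which gives (i) and (ii) of the introduction. The algorithm solves one linear program, and each attempt costs $T$ draws and $O(T|D|)$ further operations.

\subsection{Risk score using BBM}\label{sec:bbm}
The same bound holds for the deterministic algorithm BBM-RS, which we now recall. With noise level $r$, it replaces each $(x,y)\in D$ by $(x-ry\mathbf 1,y)$. A condition is correct on this shifted example exactly when it protects $(x,y)$, so we can describe the algorithm on the original data. In round $t=1,\dots,T$, an example protected by $c$ of the earlier conditions receives the BBM weight for accuracy $p$,
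\begin{equation}\label{eq:weight}
W=\Pr\big[c+\Bin(T-t,p)=\lfloor T/2\rfloor\big].
\end{equation}
The algorithm adds a condition $h_{i,\theta}$ that maximizes the total weight of the examples with $y(x_i-\theta)>r$. If all weights vanish, any condition will do.

The weight $W$ is the probability that the current vote is decisive when later votes are coin flips of bias $p$. So BBM-RS derandomizes the binomial bound of Theorem~\ref{thm:main}. The calculation is the potential argument of \citet{freund}, and we give it in full.

\begin{restatable}{thm}{BBMTheorem}\label{thm:bbm}
On $\gamma$-linearly separable data $D$, the risk score $R$ that BBM-RS builds in $T$ rounds satisfies $L_D(R)\le\beta_T(p)$. Hence its astuteness on $D$ at radius $r$ is at least $1-\epsilon$ whenever $T\ge2\eta^{-2}\ln(1/\epsilon)$.
\end{restatable}

\subsection{Learning from a sample}
As in the original paper, standard VC bounds carry these guarantees from a sample to its distribution. Part~(a) below is Theorem~5 of \citet{myc}, with $\log(2d)$ in place of $d$. By part~(b), either algorithm, run on the sample with error $\epsilon/2$, reaches astuteness $1-\epsilon$ under $\mu$.

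\begin{restatable}{cor}{SampleBound}\label{cor:sample}
Let $\mu$ be $\gamma$-linearly separable, let $S\sim\mu^m$, and let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For a suitable $m=O(\gamma^{-2}\log(2d/\delta))$, the most accurate condition on $S$ has accuracy at least $\frac12+\frac\gamma4$ under $\mu$.
\item[(b)] For a suitable $m=O\big(\epsilon^{-1}(T\log(2dT/\epsilon)+\log(1/\delta))\big)$, every risk score $R$ of size $T$ with $L_S(R)\le\epsilon/2$ has $L_\mu(R)\le\epsilon$.
\end{enumerate}
\end{restatable}

\subsection{Lower bound}
The binomial tail in Theorem~\ref{thm:main} cannot be lowered. We adapt the biased-coin example behind lower bounds for boosting \citep{freund}: after a perturbation, each feature is only a noisy copy of the label.

\begin{restatable}{thm}{LowerBound}\label{thm:lower}
Let $\gamma<1$, let $\eta=(\gamma-r)/(1-r)$, and let $T$ be odd. For every $\kappa>0$ there are a dimension $d$ and a $\gamma$-linearly separable $\mu$ under which every decision tree of depth at most $T$ has astuteness at most $1-\beta_T(p)+\kappa$ at radius $r$.
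\end{restatable}

The case $T=1$ shows that Theorem~\ref{thm:weak} is tight as well.

\section{Conclusion}
A separator with a margin defines a distribution over conditions that protects each example more often than not. A short sample from this distribution is a small, accurate and robust risk score. The proof used linear separability only to construct the distribution, so any other assumption that supplies one also guarantees that such a score exists.

\appendix
\section{Proofs}\label{apx}

\subsection{Linear separability: weak learner}
\RandomCondition*
\begin{proof}
The variable $y\theta$ is uniform on $[-(1-r),1-r]$. So for every $u\le1-r$ we have $\Pr[y\theta<u]\ge\frac12+\frac{u}{2(1-r)}$: equality holds inside the interval, and below it the right side is negative. Taking $u=yx_i-r$,
\[
\Pr_{i,\theta}[y(x_i-\theta)>r]\;\ge\;\sum_iw_i\Big(\frac12+\frac{yx_i-r}{2(1-r)}\Big)\;=\;\frac12+\frac{y\,w\cdot x-r}{2(1-r)}\;\ge\;p.
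\]
On this event every $z\in\B(x,r)$ has $y(z_i-\theta)>0$, and so $h_{i,\theta}(z)=y$.
\end{proof}

\WeakLearner*
\begin{proof}
By Claim~\ref{clm:random} and Fubini's theorem, $\E_{i,\theta}\Pr_\mu[y(x_i-\theta)>r]\ge p$. Some pair $(i,\theta)$ does at least as well as the average. For the last assertion take $r=0$ and $\eta=\gamma$.
\end{proof}

\subsection{Linear separability: risk score}
\MainTheorem*
\begin{proof}
Fix an example with $y\,w\cdot x\ge\gamma$. By Claim~\ref{clm:random}, the $T$ conditions protect it independently, each with probability at least $p$. So the probability that at most $T/2$ of them do is at most $\beta_T(p)$. Averaging over $\mu$ gives $\E\,L_\mu(R)\le\beta_T(p)$. Since $1-p\le p$,
\[
\beta_T(p)=\sum_{k\le T/2}\binom Tk p^k(1-p)^{T-k}\le2^T\big(p(1-p)\big)^{T/2}=(1-\eta^2)^{T/2}\le e^{-\eta^2T/2}.
\]
In Sample-RS we thus have $\E\,L_D(R)\le\epsilon/2$, and by Markov's inequality each attempt succeeds with probability at least $1/2$. The returned score has astuteness at least $1-L_D(R)\ge1-\epsilon$.
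\end{proof}

\subsection{Linear separability: risk score using BBM}
\BBMTheorem*
\begin{proof}
Let $F_k(c)=\Pr[c+\Bin(k,p)\le T/2]$. For each example, let $c_t$ be the number of conditions among the first $t$ that protect it. The weight \eqref{eq:weight} in round $t$ is $W=F_{T-t}(c_{t-1})-F_{T-t}(c_{t-1}+1)$. With $b=c_t-c_{t-1}\in\{0,1\}$, we get
\[
F_{T-t}(c_t)=F_{T-t}(c_{t-1})-bW,\qquad F_{T-t+1}(c_{t-1})=F_{T-t}(c_{t-1})-pW,
\]
the second identity by conditioning on one coin. Theorem~\ref{thm:weak}, applied to $D$ weighted by $W$, shows that the chosen condition satisfies $\E_D[bW]\ge p\,\E_D[W]$. This is also true if all weights vanish. So $\E_DF_{T-t}(c_t)$ does not increase with $t$, and
\[
L_D(R)=\E_DF_0(c_T)\le F_T(0)=\beta_T(p)\le e^{-\eta^2T/2}.\qedhere
\]
\end{proof}

\subsection{Linear separability: learning from a sample}
We use two standard facts about a sample $S\sim\mu^m$, with empirical measure $\mu_S$. Each holds with probability at least $1-\delta$.
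\begin{enumerate}
\item[(F1)] If a class has VC dimension $v\ge1$ and $m\ge C(v+\ln(1/\delta))/\alpha^2$, where $C$ is an absolute constant, then its most accurate member on $S$ is within $\alpha$ of the best accuracy in the class under $\mu$ \citep[Theorem~6.8]{ssbd}.
\item[(F2)] If a family of sets cuts at most $\Pi$ subsets out of any $2m$ points, then every set $A$ in it satisfies $\mu(A)-\mu_S(A)\le2\sqrt{\mu(A)\ln(4\Pi/\delta)/m}$. This is Vapnik's relative deviation bound \citep[see][Section~3]{cgm}.
\end{enumerate}

\SampleBound*
\begin{proof}
Fix $n$ examples. Which of them $h_{i,\theta}$ protects depends only on $i$ and on which of the $n$ numbers $x_i-ry$ are at least $\theta$. So a single condition has at most $d(n+1)$ protection patterns.

(a) Taking $r=0$, the VC dimension $v$ of $\Ht$ satisfies $2^v\le d(v+1)$, so $v=O(\log(2d))$. Apply Theorem~\ref{thm:weak} and (F1) with $\alpha=\gamma/4$.

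(b) Apply (F2) to the events that define $L_\mu(R)$, with $\Pi=(d(2m+1))^T$. Some $m$ of the stated order satisfies $\ln(4\Pi/\delta)/m\le\epsilon/16$. Then $L_S(R)\le\epsilon/2$ implies $L_\mu(R)\le\epsilon/2+\frac12\sqrt{\epsilon L_\mu(R)}$, which forces $L_\mu(R)\le\epsilon$.
\end{proof}

\subsection{Linear separability: lower bound}
\LowerBound*
\begin{proof}
By continuity, choose $q\in(p,1)$ with $\beta_T(q)\ge\beta_T(p)-\kappa/2$.

\paragraph{Dataset.} Let $y$ be a uniform sign. Independently, let $\xi_1,\dots,\xi_d$ be independent signs, each equal to $+1$ with probability $q$. Put $z=(1-r)y\xi$ and $x=z+ry\mathbf 1$, so that $x\in[-1,1]^d$ and $z\in\B(x,r)$. Since $2q-1>\eta$, for a large enough $d\ge T$ the event $G=\{\frac1d\sum_i\xi_i\ge\eta\}$ has probability at least $1-\kappa/2$. Let $\mu$ be the law of $(x,y)$ given $G$. It is $\gamma$-linearly separable by $w=\mathbf 1/d$, because on $G$ we have $y\,w\cdot x\ge(1-r)\eta+r=\gamma$.

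\paragraph{Astuteness.} First run a tree $f$ of depth at most $T$ on $z$, without conditioning on $G$. We may assume that it reads the signs of exactly $T$ distinct coordinates, since it can ignore extra ones. Given $y$ and the signs read so far, each new sign equals $y$ with probability $q$. The output is therefore a function of $T$ independent noisy copies of $y$. As $y$ is uniform and $q>1/2$, the more likely label is their majority, which errs with probability $\beta_T(q)$ because $T$ is odd. Hence
\[
\Pr[f(z)\ne y\mid G]\ge\Pr[f(z)\ne y]-\Pr[G^c]\ge\beta_T(q)-\kappa/2\ge\beta_T(p)-\kappa.
\]
Whenever $f(z)\ne y$, the tree fails to protect $(x,y)$.
\end{proof}

\end{document}
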